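\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\LL}{{\cal L}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{An Equilibrium Pairs-Trading Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a crowd of pairs traders whose positions move the spread that they
trade. The spread is an Ornstein--Uhlenbeck process plus a term proportional
to the total position. There is a continuum of risk-neutral price takers,
each long one share or flat, with a common discount rate and a common positive
transaction fee. Each trader has her own stop-loss limit and may re-enter after
being stopped out. The distribution of the limits is known to all and has
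bounded support, but is otherwise arbitrary. We prove that there is exactly one
equilibrium spread with finite discounted turnover, even if traders can
coordinate on extraneous signals. Its paths are continuous, so no stop-loss
cascade occurs, however clustered the limits are. The equilibrium is sustained
by rules of the form found by Song and Zhang for a lone trader, with exit levels
that are raised and spaced apart by competition. When all limits are equal, the
equilibrium is given in closed form, and profits vanish once the crowd reaches
an explicit size.
\end{abstract}

\section{Introduction}

The subject of this paper is a crowded pairs trade. A pairs trader buys the
spread between two related stocks when it is low, sells when it recovers, and
gives up if it falls to a stop-loss limit. The strategy is widely known
(see Gatev et al.\ \cite{GGR}), so many traders may hold the same spread with
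similar limits. Their purchases narrow the gap that they hope to exploit, and
their forced sales push the spread toward the limits of others. Khandani and Lo
\cite{KL} discuss the losses of August 2007 as an unwinding of such crowded
positions.

Optimal rules for a single trader are well understood. Song and Zhang \cite{SZ}
considered repeated trading of an Ornstein--Uhlenbeck spread with a fixed fee
and a stop-loss limit $M$. Under verification conditions, they showed that it is
optimal to buy on an interval $[x_0,x_1]$ and to sell on leaving a larger
interval $(M,x_2)$. Ekstr\"om et al.\ \cite{ELT} and Leung and Li \cite{LL}
solved the problems of one sale and of one round trip with a stop-loss. Zervos
et al.\ \cite{ZJA} and Ngo and Pham \cite{NP} treated repeated trading of more
general diffusions. In all these papers the price is exogenous.

The feedback from traders to prices has been studied in other models. Gennotte
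and Leland \cite{GL} showed that mechanical selling into a decline can make the
price discontinuous; see Bainier et al.\ \cite{BFFF} for a recent dynamic model
of mechanical stop-loss cascades. Morris and Shin \cite{MS} analyzed a one-shot
selling game with privately known loss limits, and Brunnermeier and Pedersen
\cite{BP} studied selling ahead of a distressed trader. Xiong \cite{X} and
Kondor \cite{K} constructed equilibria of convergence trading in which the
friction is limited wealth. Equilibria with transaction costs, but without
stop-loss limits, appear in Lo et al.\ \cite{LMW} and Gonon et al.\ \cite{GMS}.

These works leave open whether the rule of \cite{SZ} survives its own adoption.
There are two difficulties. Transaction fees make the positions, and hence the
price, depend on the past. Moreover, a stop-loss is a constraint on the
endogenous price. If everybody sells, the price may fall far enough to force
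everybody to sell. One therefore expects multiple equilibria and self-fulfilling
cascades, and Example~\ref{ex} shows that both occur when the underlying shock
is a two-state Markov chain.

In this paper we solve the equilibrium problem for an Ornstein--Uhlenbeck shock.
The traders are risk-neutral price takers with a common fee and discount rate.
Their limits have an arbitrary known distribution with bounded support, and they
may re-enter after a stop. We prove the following.
\begin{itemize}
\item There is an equilibrium in which every trader who trades at all applies a
rule of the form in \cite{SZ} to the observed spread. She replaces her limit by
an exit level that is at least as high. Any two exit levels are farther apart
than the price impact of the traders between them, and the spread is continuous
(Theorem~\ref{exist}).
\item There is no other equilibrium spread with finite discounted turnover,
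whatever extraneous signals the traders observe (Theorem~\ref{unique}).
\item If the limits are equal or sufficiently clustered, every trader earns what
a lone trader would earn if her buying fee were increased by the impact of the
whole crowd. Below a critical crowd size the equilibrium is obtained from the
equations of \cite{SZ} with this fee. From that size on, profits are zero and
additional capital stays idle (Theorem~\ref{closed}).
\end{itemize}
We know of no earlier existence and uniqueness theorem for a dynamic equilibrium
with both transaction fees and stop-loss constraints on the endogenous price.

Several of our tools are borrowed. These are shadow prices \cite{JK}, the
relation between switching and double obstacle problems \cite{HJ}, the
decomposition of a finite variation control into switching controls \cite{GT},
the description of superharmonic functions by concavity \cite{DK}, and the
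monotonicity argument for uniqueness in mean field games \cite{LLi}. The idea
that a foreseeable price jump will be pre-empted goes back at least to Krugman
\cite{Kr}. The new steps are to replace the endogenous constraints by exogenous
ones, and to reduce the equilibrium to an order-preserving system of
one-dimensional obstacle problems.

The model is set up in \S2. In \S3 we derive necessary conditions for
equilibrium and solve the obstacle system. Existence and uniqueness are proved
in \S4. The closed-form solution and a numerical illustration are in \S5, and
\S6 contains concluding remarks.

\section{Problem Formulation}

Let $({\cal F}_t)$ be a filtration satisfying the usual conditions, and let $W$
be an $({\cal F}_t)$-Brownian motion. The filtration may be larger than the one
generated by $W$. In the absence of pairs traders, the spread would be
\begin{equation}\label{ou}
dY_t=a(b-Y_t)\,dt+\sigma\,dW_t ,
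\end{equation}
where $a,\sigma>0$, $b\in\mathbb R$, and $Y_0$ is a given number.

Traders are labelled by $u\in[0,\gamma]$, with Lebesgue measure. The unit is
chosen so that a mass $c$ of long traders raises the spread by $c$. Thus
$\gamma>0$ is the price impact of the whole crowd. If $I^u_t\in\{0,1\}$ is the
position of trader $u$, the spread is
\begin{equation}\label{price}
Z_t=Y_t+C_t,\qquad C_t=\int_0^\gamma I^u_t\,du .
\end{equation}
Trader $u$ has the stop-loss limit $M(u)$. We order the traders so that
$M:[0,\gamma]\to\mathbb R$ is nondecreasing. No other condition is imposed on
$M$. Let $K>0$ be the fee per transaction and $\rho>0$ the discount rate.

A {\it position process} is a bounded, nonnegative, adapted, right-continuous
process $D$ of locally finite variation, with $D_{0-}=0$ and
\[
\|D\|:=E\int e^{-\rho t}(1+|Y_t|)\,|dD_t|<\infty .
\]
Time integrals are over $[0,\infty)$. The reward of $D$ at the spread $Z$ is
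\begin{equation}\label{reward}
J(D;Z)=-E\int e^{-\rho t}\big(Z_t\,dD_t+K\,|dD_t|\big).
\end{equation}
Note that $J(\cdot\,;Z)$ is concave. A {\it strategy} is a position process $I$
with values in $\{0,1\}$. It pays $Z_t+K$ at each purchase and receives $Z_t-K$
at each sale. It is {\it admissible for trader $u$} if, almost surely,
\[
Z_t\ge M(u)\quad\mbox{whenever }I_t=1 .
\]

\begin{defn}
An equilibrium is a jointly measurable family of strategies $(I^u)$ with finite
discounted turnover, $\int_0^\gamma\|I^u\|\,du<\infty$, that has the following
property. With $Z$ given by {\rm(\ref{price})}, for almost every $u$ the
strategy $I^u$ is admissible for trader $u$ and maximizes $J(\cdot\,;Z)$ among
all such strategies.
\end{defn}

\begin{rem}{\rm
Each trader faces the problem of \cite{SZ}, except that she may trade again
after the spread recovers from her limit. This is the convention of the backtest
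in \cite{SZ}. Equation (\ref{price}) clears the market against other investors
who have a linear demand curve with a mean-reverting intercept, as in \cite{X}.
}\end{rem}

Traders who act at the same instant all trade at the resulting price. If the
whole crowd waits for a common limit $M$, it sells at $M-\gamma$. The next
example shows that the definition of equilibrium does not by itself exclude
cascades.

\begin{exm}\label{ex}{\rm
Replace (\ref{ou}) by a Markov chain that alternates at rate one between $0$ and
$h$, where $h\ge 2K+(2+\rho)(\gamma+K)$. Let $M\equiv\gamma/2$. Then $C\equiv0$
is an equilibrium, since a share can be held only at the high price.

For a second equilibrium, let the traders observe an independent Poisson process
of rate one. Everybody buys at the start of each spell with $Y=0$. Everybody
sells at the end of the spell or at the first Poisson signal, whichever comes
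first. The spread then takes the values $\gamma$, $h$, and $0$. Put
$S_t=\gamma+K$, $h-K$, and $-K$ in these three states. Since $|S-Z|\le K$, every
strategy satisfies
\[
J(I;Z)\le-E\int e^{-\rho t}S_t\,dI_t=E\int I_{t-}\,d(e^{-\rho t}S_t),
\]
with equality for the strategy of the crowd. The drift of $e^{-\rho t}S_t$ is
nonnegative in the first state and nonpositive in the second, and holding is
forbidden in the third. So the strategy of the crowd is optimal, and a signal
unrelated to $Y$ sets off a cascade.
}\end{exm}

From now on, $Y$ is given by (\ref{ou}).

\section{Properties of Equilibria and Marginal Values}

We first find a restriction that every equilibrium obeys. We then construct the
value that each trader assigns to a share.

\subsection*{Necessary conditions}

Let $G(z)$ be the measure of $\{u:M(u)\le z\}$. Since $M$ is nondecreasing,
\begin{equation}\label{G}
G(z)>u\ \Longrightarrow\ M(u)\le z\ \Longrightarrow\ G(z)\ge u .
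\end{equation}
Let $D\le\gamma$ be a position process. By the coarea formula and Fubini's
theorem, for almost every $u$ the process $1_{\{D_t>u\}}$ agrees at almost all
times with a strategy $D^u$, and
\[
dD=\int_0^\gamma dD^u\,du,\qquad |dD|=\int_0^\gamma|dD^u|\,du .
\]
We call the strategies $D^u$ the {\it layers} of $D$. It follows that
\begin{equation}\label{layers}
J(D;Z)=\int_0^\gamma J(D^u;Z)\,du .
\end{equation}

\begin{lem}\label{agg}
In any equilibrium, $C\le G(Z)$, and $J(D;Z)\le J(C;Z)$ for every position
process $D\le G(Z)$. The layers of $C$ form an equilibrium with the same spread.
\end{lem}

\pf Almost all long traders have $M(u)\le Z_t$, so $C\le G(Z)$. Let $D\le G(Z)$.
If $D^u_t=1$, then $D_s>u$ along a sequence $s\downarrow t$. Hence $Z_t\ge M(u)$
by (\ref{G}) and right-continuity, and $D^u$ is admissible for trader $u$.
Therefore
\[
J(D;Z)=\int_0^\gamma J(D^u;Z)\,du\le\int_0^\gamma J(I^u;Z)\,du\le J(C;Z),
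\]
where the last step uses $|dC|\le\int|dI^u|\,du$. For $D=C$ there is equality
throughout, so almost every layer of $C$ is optimal. \qed

Define the nondecreasing function
\begin{equation}\label{m}
m(u)=\sup_{0\le v\le u}\big(M(v)-v\big).
\end{equation}
If only the traders below $v$ are long, the spread is $Y+v$. Thus $Y\ge m(u)$
means that each trader $v\le u$ would still meet her limit if all traders above
her sold. The next lemma shows that the crowd never holds a position that fails
this test.

\begin{lem}\label{unravel}
Consider any equilibrium and any $u\in[0,\gamma)$. Almost surely, $Y_t\ge m(u)$
whenever $C_t>u$.
\end{lem}

\pf The supremum in (\ref{m}) is approached along a sequence. It is therefore
enough to prove, for each fixed $v$, that $C_t>v$ implies $Y_t\ge M(v)-v$. By
Lemma~\ref{agg} and (\ref{G}),
\begin{equation}\label{gap}
C_t>v\ \Longrightarrow\ Y_t+C_t\ge M(v).
\end{equation}
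Put
\[
y_*=\inf\{y:\ P(C_t>v,\ Y_t<y)>0\mbox{ for some }t\}.
\]
By (\ref{gap}), $y_*\ge M(v)-\gamma$. By right-continuity, almost surely
$Y_t\ge y_*$ at all times at which $C_t>v$.

Suppose that $y_*=M(v)-v-2\delta$ with $\delta>0$. Given
$\varepsilon\in(0,\delta)$, choose $t$ so that the event
$\Omega_0=\{C_t>v,\ Y_t<y_*+\varepsilon\}$ has positive probability. On
$\Omega_0$, let $\eta$ be the first time after $t$ at which $Y$ leaves
$(y_*-\varepsilon,y_*+\delta)$, and let
\[
\tau=\eta\wedge\inf\{s\ge t:C_s\le v\},\qquad F=\{C_\tau\le v\}.
\]
Then $\tau>t$, and (\ref{gap}) gives $C\ge v+\delta$ on $[t,\tau)$. Hence, on
$F$, the process $C$ jumps down by at least $\delta$ at time $\tau$, and
\[
Z_\tau\le y_*+\delta+v=M(v)-\delta\le Z_t-\delta .
\]
By the definition of $y_*$, the event $F$ occurs whenever
$Y_\eta=y_*-\varepsilon$.

Consider $D=C-\delta\,1_{\Omega_0}1_{[t,\tau)}$. This is a position process with
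$D\le G(Z)$. Compared with $C$, it pays at most $K\delta$ more in fees at time
$t$. At time $\tau$ it pays $K\delta$ less on $F$, and at most $K\delta$ more on
$F^c$. Thus
\[
J(D;Z)-J(C;Z)\ge\delta e^{-\rho t}E\,1_{\Omega_0}
\Big[Z_t-K-e^{-\rho(\tau-t)}\big(Z_\tau-K+2K1_{F^c}\big)\Big].
\]
On $\Omega_0$, the variables $Z_t$ and $Z_\tau$ are bounded independently of
$\varepsilon$, and $Y_t$ lies within $2\varepsilon$ of the lower end of the
interval. Since $Y$ is a nondegenerate diffusion with respect to $({\cal F}_t)$,
both $P(F^c\mid{\cal F}_t)$ and $E[\eta-t\mid{\cal F}_t]$ are $O(\varepsilon)$,
uniformly on $\Omega_0$. The conditional expectation of the bracket is therefore
at least $\delta-O(\varepsilon)$. For small $\varepsilon$ this contradicts
Lemma~\ref{agg}. \qed

\subsection*{The obstacle system}

Write
\[
\LL=\frac{\sigma^2}{2}\frac{d^2}{dy^2}+a(b-y)\frac{d}{dy}-\rho,\qquad
f(y)=ab-(a+\rho)y .
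\]
Then $\LL(y+c)=f(y)-\rho c$ for a constant $c$, and $f$ is strictly decreasing.
As in \cite{SZ}, the equation $\LL\phi=0$ has the positive solutions
\[
\phi_{1}(y)=\int_0^\infty t^{\rho/a-1}e^{-t^2/2+\kappa(y-b)t}dt,\qquad
\phi_{2}(y)=\int_0^\infty t^{\rho/a-1}e^{-t^2/2-\kappa(y-b)t}dt,
\]
where $\kappa=\sqrt{2a}/\sigma$. They satisfy $\phi_1'>0>\phi_2'$.

A continuous function $g$ is {\it subharmonic} on an open set if $\LL g\ge0$
there in the sense of distributions. Equivalently, $g/\phi_2$ is locally convex
as a function of $\xi=\phi_1/\phi_2$; see \cite{DK}. Such a function is locally
Lipschitz, and its one-sided derivatives satisfy $g'_-\le g'_+$. We call $g$
{\it superharmonic} if $-g$ is subharmonic, and {\it harmonic} if it is both.
We will use the following fact repeatedly.

\medskip\noindent{\bf Comparison principle.} {\it Let $g$ and $h$ be continuous
on a compact interval, with $g\le h$ at its ends. If $g$ is subharmonic and $h$
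is superharmonic on $\{g>h\}$, then $g\le h$.}

\medskip\noindent Indeed, on a component of $\{g>h\}$ the function
$(g-h)/\phi_2$ would be positive, convex in $\xi$, and zero at both ends.

Let $\bar y$ maximize $(y-K)/\phi_1(y)$, and let $\bar c$ be the maximum. Put
$\bar S=\bar c\,\phi_1$ on $(-\infty,\bar y]$ and $\bar S=y-K$ on
$[\bar y,\infty)$. Then $\bar S$ is $C^1$ and $\bar S\ge y-K$. The function
$\bar c\,\phi_1-(y-K)$ has a zero minimum at $\bar y$, so $\LL(y-K)\le0$ at
$\bar y$, and hence to the right of $\bar y$. Thus $\bar S$ is superharmonic on
$\mathbb R$.

Fix $r\le M(0)$ and $R>\max(\bar y,M(\gamma))$. The equation $\LL g=0$ provides
a constant $k>0$ such that
\begin{equation}\label{k}
g''\ge-k(1+g')
\end{equation}
whenever $g$ is harmonic on a subinterval of $[r,R]$, $g'\ge0$, and
$|g-y|\le\gamma+K$. On $[r,R]$ define
\[
\chi(y)=\phi_1'(y)\big/\max_{[r,R]}\phi_1',\qquad \Lambda(y)=2e^{k(R-y)}-1 .
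\]
Let ${\cal S}$ be the class of Lipschitz functions $g$ on $[r,R]$ with
$\chi\le g'\le\Lambda$ almost everywhere. It contains the functions $y+c$, and
it is closed under pointwise suprema and infima of bounded families.
Consequently, the set ${\cal K}$ of pairs $(\alpha,\beta)\in{\cal S}^2$ with
\[
y+K\le\alpha\le y+\gamma+K,\qquad y-K\le\beta\le\min(y+\gamma-K,\bar S)
\]
is a complete lattice in the pointwise order. One should think of $\alpha(y)$ as
the amount paid by a buyer and of $\beta(y)$ as the amount received by a seller
when $Y=y$.

Given $(\alpha,\beta)\in{\cal K}$ and $u\in[0,\gamma]$, introduce the obstacles
\[
\beta_u=\min(y+u-K,\beta),\qquad \alpha_u=\max(y+u+K,\alpha).
\]
They belong to ${\cal S}$, and $\alpha_u-\beta_u\ge2K$. We look for a continuous
function $S_u$ on $[r,R]$ such that
\begin{equation}\label{obst}
\left\{\begin{array}{l}
\beta_u\le S_u\le\alpha_u,\qquad S_u=\beta_u\mbox{ on }[r,m(u)]\cup\{R\},\\[2pt]
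S_u\mbox{ is subharmonic on }(m(u),R)\cap\{S_u>\beta_u\},\\[2pt]
S_u\mbox{ is superharmonic on }(m(u),R)\cap\{S_u<\alpha_u\}.
\end{array}\right.
\end{equation}

\begin{lem}\label{single}
Problem {\rm(\ref{obst})} has a unique solution. It is nondecreasing in
$(\alpha,\beta)$ and nonincreasing in $m(u)$. Moreover, $y-K\le S_u\le\bar S$ and
$S_u\in{\cal S}$.
\end{lem}

\pf Write $m=m(u)$. Minimize $\int(d(S/\phi_2)/d\xi)^2d\xi$ over the $H^1$
functions $S$ on $[m,R]$ that lie between the obstacles and equal $\beta_u$ at
both ends. This set is nonempty, closed and convex, so a minimizer exists.
One-sided perturbations give the last two lines of (\ref{obst}). Uniqueness, the
two monotonicity statements, and $S_u\le\bar S$ follow from the comparison
principle. Since $y-K\le\beta_u\le S_u\le\bar S$, we have $S_u=\beta_u=y-K$ for
$y\ge\bar y$.

It remains to bound the slope on $(m,R)$. The obstacles are separated, so $S_u$
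is subharmonic or superharmonic near each point, and hence locally Lipschitz.
Suppose that $S_u(y)=\alpha_u(y)$ at some $y\in(m,R)$. Then $S_u$ is subharmonic
near $y$ and touches $\alpha_u\in{\cal S}$ from below, which gives
\begin{equation}\label{fit}
\chi(y)\le(S_u)'_-(y)\le(S_u)'_+(y)\le\Lambda(y).
\end{equation}
At a point of contact with $\beta_u$ the same inequalities hold, with the two
one-sided derivatives interchanged.

Now let $(p,q)$ be a component of $\{\beta_u<S_u<\alpha_u\}$. There $S_u$ is
harmonic. Since $q<R$, we have $\chi(q)\le S_u'(q-)\le\Lambda(q)$. Also
$S_u'(p+)\ge\chi(p)$; if $p=m$, this follows from $S_u\ge\beta_u$ with equality
at $m$. Both $S_u'$ and $\chi$ solve $(\LL-a)g=0$, so the maximum principle gives
$S_u'\ge\chi$ on $(p,q)$. By (\ref{k}), the function $e^{ky}(1+S_u')$ is
nondecreasing there. Hence
\[
1+S_u'(y)\le e^{k(q-y)}(1+\Lambda(q))=1+\Lambda(y),
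\]
and $S_u\in{\cal S}$. \qed

We close the system with the market clearing conditions
\begin{equation}\label{clear}
\begin{aligned}
\alpha&=\max\Big(y+K,\ \sup_{0\le u\le\gamma}\min(S_u,\,y+u+K)\Big),\\
\beta&=\min\Big(y+\gamma-K,\ \inf_{0\le u\le\gamma}\max(S_u,\,y+u-K)\Big).
\end{aligned}
\end{equation}
By Lemma~\ref{single}, the right-hand sides define an order-preserving map of
${\cal K}$ into itself. (To see the bound by $\bar S$, take $u=0$ in the
infimum.) Tarski's theorem \cite{T} states that an order-preserving map of a
complete lattice into itself has a greatest fixed point, namely the supremum of
the points that lie below their images. From now on $(\alpha,\beta)$ is this
fixed point, and
\[
w_u(y)=S_u(y)-y .
\]

\begin{lem}\label{system}
For every $u$ we have $\beta\le S_u\le\alpha$, and $S_u=\beta\le y+u-K$ on
$[r,m(u)]$. If $u<v$, then $S_v\le S_u$, with equality when $m(u)=m(v)$.
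\end{lem}

\pf Suppose that $S_u>\alpha$ at some point. Then (\ref{clear}) forces
$y+u+K\le\alpha$ there, so $S_u\le\alpha_u=\alpha$, a contradiction. Likewise,
$S_u<\beta$ forces $y+u-K\ge\beta$, and then $S_u\ge\beta_u=\beta$. On $[r,m(u)]$
we now have $\beta\le S_u=\min(y+u-K,\beta)$, which proves the second claim.

Suppose that $m(u)\le m(v)$. Then $S_v=\beta\le S_u$ on $[r,m(v)]$, and the two
functions agree at $R$. On $\{S_v>S_u\}$ we have $S_v>\beta\ge\beta_v$ and
$S_u<\alpha\le\alpha_u$. The comparison principle gives $S_v\le S_u$. If
$m(u)=m(v)$, the roles of $u$ and $v$ can be exchanged. \qed

The case $u=0$ gives $\beta(r)=r-K$. Thus every $S_u$ equals $y-K$ at both ends
of $[r,R]$. Outside this interval we set $S_u=\beta=y-K$ and $\alpha=y+K$. Then
(\ref{clear}) and Lemma~\ref{system} hold on $\mathbb R$. Each $S_u$ is strictly
increasing, and each $w_u$ is Lipschitz with constant $L=\Lambda(r)$.

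Define the {\it buying set} and the {\it holding set} of trader $u$ by
\[
B_u=\{y:w_u(y)\ge u+K\},\qquad H_u=\{y:w_u(y)>u-K\}.
\]
Both sets shrink as $u$ increases, and $B_u\subset H_u\subset(m(u),R)$. By
(\ref{obst}),
\begin{equation}\label{signs}
S_u\mbox{ is subharmonic on }H_u\mbox{ and superharmonic on }
(m(u),\infty)\setminus B_u .
\end{equation}

\begin{lem}\label{interval}
If $w_u$ has a local maximum at $z\in H_u$, then $f(z)\ge\rho w_u(z)$. The sets
$B_u$ and $H_u$ are intervals, possibly empty.
\end{lem}

\pf If $f(z)<\rho w_u(z)$, then (\ref{signs}) shows that $(w_u-w_u(z))/\phi_2$ is
strictly convex in $\xi$ near $z$. This is impossible, because it has a local
maximum at $z$.

For the second claim, it suffices to show that $\{w_u\ge c\}$ is an interval for
each $c\in(u-K,u+K]$. If it is not, then $\{w_u<c\}$ has a bounded component
$(p,q)$, and $p>m(u)$. Let $z$ maximize $w_u$ on $[q,\infty)$. This is a local
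maximum in $H_u$, so $f(z)\ge\rho c$. Since $f$ decreases, $y+c$ is subharmonic
on $(p,q)$. But $S_u$ is superharmonic there and equals $y+c$ at both ends. The
comparison principle gives $w_u\ge c$ on $(p,q)$, a contradiction. \qed

\section{A Verification Theorem and Uniqueness}

Let $I^{*u}$ be the strategy that starts flat, buys as soon as $Y_t\in B_u$,
sells as soon as $Y_t\notin H_u$, and repeats these steps. Put
\[
C^*_t=\int_0^\gamma I^{*u}_t\,du,\qquad Z^*_t=Y_t+C^*_t .
\]
Call trader $u$ {\it active} if $B_u\neq\emptyset$. For an active trader, write
$B_u=[y_0(u),y_1(u)]$ and $H_u=(y_-(u),y_2(u))$, and define
\[
M^*(u)=y_-(u)+u,\qquad x_i(u)=y_i(u)+u,\quad i=0,1,2 .
\]

\begin{thm}\label{exist}
Let $Y$ be given by {\rm(\ref{ou})}, let $K,\rho,\gamma>0$, and let
$M:[0,\gamma]\to\mathbb R$ be nondecreasing.
\begin{itemize}
\item[\rm(a)] The family $(I^{*u})$ is an equilibrium.
\item[\rm(b)] At each time $t>0$ at most one trader trades. The spread $Z^*$ has
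continuous paths.
\item[\rm(c)] An active trader $u$ buys as soon as $Z^*_t\in[x_0(u),x_1(u)]$ and
sells as soon as $Z^*_t\notin(M^*(u),x_2(u))$. Her levels satisfy
\[
M(u)\le m(u)+u\le M^*(u)<x_0(u)\le x_1(u)<x_2(u).
\]
\item[\rm(d)] If $u<v$ are both active, then $M^*(v)-M^*(u)>v-u$.
\end{itemize}
\end{thm}

\pf {\it Step 1: the prices at which trades occur.} All trades take place while
$Y\in[r,R]$. Between two trades of the same trader, $Y$ moves by at least $2K/L$.
The strong Markov property therefore gives $\sup_u\|I^{*u}\|<\infty$. Since the
sets $B_u$ and $H_u$ are nested, $I^{*u}$ is nonincreasing in $u$. Thus
$I^{*u}_t=1$ for $u<C^*_t$, and $I^{*u}_t=0$ for $u>C^*_t$.

Suppose that $u<\alpha(Y_t)-Y_t-K$. By (\ref{clear}) there is $v>u$ with
$w_v(Y_t)>u+K$. Then $w_u(Y_t)>u+K$, so $I^{*u}_t=1$. Similarly, if
$u>\beta(Y_t)-Y_t+K$, there is $v<u$ with $w_v(Y_t)<u-K$, so $I^{*u}_t=0$. Hence
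$\alpha(Y_t)-K\le Z^*_t\le\beta(Y_t)+K$. By Lemma~\ref{system},
\begin{equation}\label{band}
Z^*_t-K\le S_u(Y_t)\le Z^*_t+K\qquad\mbox{for all }u\mbox{ and }t .
\end{equation}
We claim that
\begin{equation}\label{touch}
S_u(Y_t)=Z^*_t+K\mbox{ when trader $u$ buys},\qquad
S_u(Y_t)=Z^*_t-K\mbox{ when she sells}.
\end{equation}
If she buys at $t>0$, then $w_u(Y_t)=u+K$ by continuity. Every trader $v>u$ was
flat just before $t$ and stays flat, since $w_v(Y_t)\le u+K<v+K$. Every trader
$v<u$ is long at $t$. So $C^*_t=u$. If she sells at $t$, then $w_u(Y_t)=u-K$, and
the symmetric argument again gives $C^*_t=u$. If she buys at time $0$, then
$w_u(Y_0)\ge w_v(Y_0)\ge v+K$ for every $v\ge u$ who buys at time $0$. Hence
$w_u(Y_0)\ge C^*_0+K$, and (\ref{band}) gives equality. This proves
(\ref{touch}).

We have also shown that only the trader $u=C^*_t$ can trade at a time $t>0$. By
dominated convergence $C^*$ is continuous on $[0,\infty)$, which proves (b).

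\medskip\noindent{\it Step 2: optimality under the exogenous constraint.} We show
that
\begin{equation}\label{opt}
J(I;Z^*)\le J(I^{*u};Z^*)\quad\mbox{for every strategy $I$ that vanishes on }
\{Y<m(u)\}.
\end{equation}
Such a strategy trades only when $Y_t\ge m(u)$. Let $S=S_u$ on $[m(u),\infty)$.
This function is Lipschitz, and it is superharmonic just to the right of $m(u)$.
Continue it linearly to the left with slope $S_u'(m(u)+)$. Then $S$ is a
difference of convex functions and has a bounded derivative. By (\ref{signs}), the
measure $\LL S$ on $[m(u),\infty)$ has a positive part $\mu^+$ carried by $B_u$,
and a negative part $\mu^-$ carried by the complement of $H_u$.

Let $\ell^y_t$ be the semimartingale local time of $Y$, and put
$A^\pm_t=\sigma^{-2}\int\ell^y_t\,\mu^\pm(dy)$. The measures $\mu^\pm$ are locally
finite and have densities of at most linear growth beyond $R$. Hence
$E\int e^{-\rho t}dA^\pm_t<\infty$. By (\ref{band}), integration by parts, and the
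It\^o--Tanaka formula,
\begin{equation}\label{value}
\begin{aligned}
J(I;Z^*)&\le-E\int e^{-\rho t}S(Y_t)\,dI_t
=E\int I_{t-}\,d\big(e^{-\rho t}S(Y_t)\big)\\
&=E\int e^{-\rho t}I_t\,(dA^+_t-dA^-_t)\le E\int e^{-\rho t}dA^+_t .
\end{aligned}
\end{equation}
For $I=I^{*u}$ the first inequality is an equality, by (\ref{touch}). So is the
second, because $I^{*u}=1$ when $Y\in B_u$ and $I^{*u}=0$ when $Y\notin H_u$.
This proves (\ref{opt}).

\medskip\noindent{\it Step 3: the stop-loss constraint.} If $I^{*u}_t=1$, then
$Y_t>m(u)$ and $C^*_t\ge u$, so $Z^*_t>M(u)$. Thus $I^{*u}$ is admissible for
trader $u$. Conversely, suppose that $Y_t<m(u)$. Then $Y_t<M(v)-v\le m(v)$ for
some $v\le u$. Trader $v$ is flat, so $C^*_t\le v$ and $Z^*_t<M(v)\le M(u)$.
Hence every strategy admissible for trader $u$ is covered by (\ref{opt}). This
proves (a).

\medskip\noindent{\it Step 4: the rule in terms of the spread.} Fix an active $u$
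and omit it from the notation for the levels. Their ordering follows from
$B_u\subset H_u\subset(m(u),R)$. We have
\[
S_u(y_0)-K=x_0,\quad S_u(y_1)-K=x_1,\quad S_u(y_-)+K=M^*,\quad S_u(y_2)+K=x_2 .
\]
Recall that $S_u$ is strictly increasing. By (\ref{touch}), purchases occur with
$Z^*_t\in[x_0,x_1]$, and sales occur with $Z^*_t\in\{M^*,x_2\}$.

While the trader is flat, either $Y_t<y_0$ or $Y_t>y_1$. In the first case
$Z^*_t\le Y_t+u<x_0$. In the second case $Z^*_t\ge S_u(Y_t)-K>x_1$. While she is
long, $y_-<Y_t<y_2$, and so
\[
M^*<Y_t+u\le Z^*_t\le S_u(Y_t)+K<x_2 .
\]
This proves (c). Finally, if $v>u$ is active, then
$w_u(y_-(v))\ge w_v(y_-(v))=v-K>u-K$. Hence $y_-(v)\in H_u$ and $y_-(v)>y_-(u)$,
which is (d). \qed

Part (d) explains why there is no cascade. When the traders between $u$ and $v$
sell, they lower the spread by $v-u$. This is not enough to carry it from
$M^*(v)$ down to $M^*(u)$.

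\begin{thm}\label{unique}
Under the assumptions of Theorem~{\rm\ref{exist}}, every equilibrium satisfies
$C=C^*$ and $Z=Z^*$ almost surely. In particular, the equilibrium spread is
continuous and is adapted to the filtration of $Y$.
\end{thm}

\pf Let $C$ and $Z$ come from an equilibrium. By Lemma~\ref{unravel} and the
continuity of $Y$, almost every layer $C^u$ vanishes on $\{Y<m(u)\}$. The layers
of $C^*$ are the strategies $I^{*u}$. So (\ref{layers}) and (\ref{opt}) give
\begin{equation}\label{one}
J(C;Z^*)\le J(C^*;Z^*).
\end{equation}

The process $C^*$ need not respect the limits at the spread $Z$. We show,
however, that
\[
D=C+\varepsilon(C^*-C),\qquad \varepsilon=1/(1+L),
\]
satisfies $D\le G(Z)$. This is clear when $C^*_t\le C_t$. Otherwise, put
$u=D_t<C^*_t$. Then $I^{*u}_t=1$, so $Y_t>m(u)$. By (\ref{band}) and
Lemma~\ref{system},
\[
C^*_t-K\le w_u(Y_t)\le w_u(m(u))+L\,(Y_t-m(u))\le u-K+L\,(Y_t-m(u)).
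\]
Since $C^*_t-u=L(u-C_t)$, we obtain $u-C_t\le Y_t-m(u)$. Therefore
$M(u)\le m(u)+u\le Z_t$, and $D_t\le G(Z_t)$ by (\ref{G}).

Lemma~\ref{agg} and the concavity of $J$ now give
\[
J(C;Z)\ge J(D;Z)\ge(1-\varepsilon)J(C;Z)+\varepsilon J(C^*;Z),
\]
that is,
\begin{equation}\label{two}
J(C^*;Z)\le J(C;Z).
\end{equation}
Add (\ref{one}) and (\ref{two}). The fees cancel. With $\Delta=C-C^*=Z-Z^*$, what
remains is
\[
0\ge E\int e^{-\rho t}\Delta_t\,d\Delta_t
=\frac\rho2\,E\int e^{-\rho t}\Delta_t^2\,dt
+\frac12\,E\sum_{t\ge0}e^{-\rho t}(\Delta_t-\Delta_{t-})^2 .
\]
Since $\Delta$ is right-continuous, it vanishes identically. \qed

\begin{rem}{\rm
Theorem~\ref{unique} concerns the spread and the total position. Individual
strategies need not be unique, because traders with equal limits can exchange
roles.
}\end{rem}

\begin{rem}{\rm
Suppose that $Z=Y+\Gamma(C)$, where $\Gamma\in C^1[0,\gamma]$, $\Gamma(0)=0$ and
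$\Gamma'>0$. Lemma~\ref{agg} does not use the form of $Z$, so any equilibrium can
be replaced by its layers. Relabelling trader $u$ as $\Gamma(u)$ identifies such
equilibria with those of the linear model with limits $M\circ\Gamma^{-1}$. Both
theorems therefore extend to nonlinear impact.
}\end{rem}

\section{A Closed-Form Solution and a Numerical Example}

In this section we write $M_0=M(0)$. We say that the limits are {\it clustered} if
\begin{equation}\label{cluster}
M(u)\le M_0+u\qquad\mbox{for all }u\in[0,\gamma].
\end{equation}
A common limit is the main example. Let $\tau_0$ be the hitting time of $M_0$ by
$Y$. For $y\ge M_0$, let
\[
V(y)=\sup_\tau E_y\,e^{-\rho(\tau\wedge\tau_0)}\big(Y_{\tau\wedge\tau_0}-K\big)
\]
be the value of a single sale with a stop-loss. This function is continuous,
$V(M_0)=M_0-K$, and $y-K\le V\le\bar S$. It is superharmonic on $(M_0,\infty)$
and harmonic where $V>y-K$; see \cite{DK}. A formula in terms of $\phi_1$ and
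$\phi_2$ is given in \cite[Theorem 5.1]{LL}. Define the {\it capacity} of the
trade by
\[
\gamma^*=\max_{y\ge M_0}\big(V(y)-y\big)-K .
\]
Finally, let
\[
P(y,c)=\begin{pmatrix}\phi_1(y)&\phi_2(y)\\ \phi_1'(y)&\phi_2'(y)\end{pmatrix}^{-1}
\begin{pmatrix}y+c\\1\end{pmatrix}.
\]

\begin{thm}\label{closed}
Suppose that the limits are clustered. Then all the functions $S_u$ equal one
function $S$, and every active trader $u>0$ has $M^*(u)>M(u)$. The equilibrium
reward of every trader is the optimal reward of a lone trader who trades $Y$ with
limit $M_0$, buying fee $K+\gamma$, and selling fee $K$.
\begin{itemize}
\item[\rm(a)] If $\gamma<\gamma^*$, there are levels $M_0<z_0<z_1<z_2$ such that
\begin{equation}\label{SZeq}
(\phi_1(M_0),\phi_2(M_0))\,P(z_0,K+\gamma)=M_0-K,\qquad
P(z_1,K+\gamma)=P(z_2,-K),
\end{equation}
and
\[
S(y)=\begin{cases}
(\phi_1(y),\phi_2(y))\,P(z_0,K+\gamma),&M_0\le y\le z_0,\\
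y+K+\gamma,&z_0\le y\le z_1,\\
(\phi_1(y),\phi_2(y))\,P(z_2,-K),&z_1\le y\le z_2,\\
y-K,&\mbox{otherwise}.
\end{cases}
\]
Every trader earns
\begin{equation}\label{profit}
E\int e^{-\rho t}\big(f(Y_t)-\rho(K+\gamma)\big)1_{\{z_0\le Y_t\le z_1\}}\,dt>0 .
\end{equation}
\item[\rm(b)] If $\gamma\ge\gamma^*$, then $S=V$ on $[M_0,\infty)$ and every
trader earns zero. The traders $u>\gamma^*$ are not active, and the equilibrium
spread is the same for all such $\gamma$.
\end{itemize}
\end{thm}

\pf Condition (\ref{cluster}) says that $m\equiv M_0$. By Lemma~\ref{system} the
functions $S_u$ coincide, $y-K\le S\le y+K+\gamma$, and $S(M_0)=M_0-K$. If $u>0$
is active, then $w_u(y_-(u))=u-K>w_u(M_0)$. So $y_-(u)>M_0$, and
$M^*(u)>M_0+u\ge M(u)$.

Apply (\ref{signs}) with $u=0$ and with $u=\gamma$. On $(M_0,\infty)$, the
function $S$ is subharmonic where $S>y-K$ and superharmonic where $S<y+K+\gamma$.
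These two obstacles have slope one. The argument for (\ref{fit}) shows that $S$
is differentiable, with $S'=1$, at every contact point in $(M_0,\infty)$. In
particular, $\LL S$ has no atoms there.

By (\ref{value}), every trader earns $E\int e^{-\rho t}dA^+_t$. The same
computation bounds the reward of the lone trader by this number. She attains it
by buying on $B_\gamma$ and selling outside $H_0$.

The comparison principle on $[M_0,R]$ gives $S\le V$. It also gives $V\le S$ in
each of two cases: when $V\le y+K+\gamma$, and when $S$ is superharmonic on all
of $(M_0,\infty)$. The first case is $\gamma\ge\gamma^*$. Then $S=V$, $\mu^+=0$,
and $B_u=\emptyset$ for $u>\gamma^*$. The remaining strategies depend only on
$V$, and (b) follows.

Now let $\gamma<\gamma^*$. Then $S\ne V$, so $S$ is not superharmonic and
$\mu^+\neq0$. Since $\mu^+$ has no atoms, Lemma~\ref{interval} shows that
$B_\gamma=[z_0,z_1]$ with $z_0<z_1$, and that $H_0$ is an interval $(p,z_2)$. The
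same lemma gives $f(z_0)\ge\rho(K+\gamma)$, so $\LL(y-K)>0$ for $y<z_0$. If
$p>M_0$, then $S=y-K$ would be superharmonic on $(M_0,p)$, which is impossible.
Hence $p=M_0$. The function $S$ is harmonic on $(M_0,z_0)$ and on $(z_1,z_2)$,
and it meets the obstacles with slope one at $z_0$, $z_1$ and $z_2$. This gives
(\ref{SZeq}) and the formula for $S$. Finally, $\mu^+$ has density
$f-\rho(K+\gamma)$ on $[z_0,z_1]$, which yields (\ref{profit}). \qed

For $\gamma=0$, the equations (\ref{SZeq}) are equivalent to the threshold
equations of \cite{SZ}. For $0<\gamma<\gamma^*$, the crowd acts in opposite ways
on the two sides of $[z_0,z_1]$. On $(z_1,z_2)$ it buys as $Y$ falls and sells as
$Y$ rises, and so damps the shock. On $(M_0,z_0)$ it sells as $Y$ falls and buys
as $Y$ rises, and so amplifies the shock.

The capacity also bounds the total position when the limits are not clustered.

\begin{cor}
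Let $M\le\widetilde M$ be two nondecreasing limit functions on $[0,\gamma]$. Then
the equilibrium positions satisfy $\widetilde C^*_t\le C^*_t$ for all $t$, almost
surely. For every $\gamma$ and every limit function with $M(0)=M_0$,
\[
0\le Z^*_t-Y_t\le\max(\gamma^*,0).
\]
\end{cor}

\pf Use the same interval $[r,R]$ in both constructions. By Theorem~\ref{unique},
this choice does not affect the equilibrium positions. Since $m\le\widetilde m$,
Lemma~\ref{single} shows that the map (\ref{clear}) for $\widetilde M$ lies below
the map for $M$. The greatest fixed points are ordered in the same way, and so
$\widetilde S_u\le S_u$. The buying and holding sets shrink, which gives
$\widetilde C^*\le C^*$. For the last claim, compare with the constant limit
$M_0$. For that limit $S\le V$, so no trader $u>\gamma^*$ is active. \qed

\subsection*{A numerical example}

Take the Wal-Mart and Target parameters of \cite{SZ}, with a common limit:
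\[
a=1,\quad b=0,\quad \sigma=0.56,\quad \rho=0.1,\quad K=0.001,\quad M_0=-0.2 .
\]
Where $S$ is harmonic, $w=S-y$ solves
$\frac{\sigma^2}{2}w''=(a+\rho)y+ayw'+\rho w$. For these parameters $w$ and $w'$
are small. Dropping the last two terms makes $w$ piecewise cubic and gives the
values in Table~1. They are approximations, included only as an illustration. The
first column may be compared with the triple $(-0.142,-0.077,0.077)$ reported in
\cite{SZ}.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\gamma$&$0$&$0.001$&$0.002$&$\gamma^*\approx0.0027$\\ \hline
$z_0$&$-0.140$&$-0.124$&$-0.110$&$-0.100$\\ \hline
$z_1$&$-0.075$&$-0.086$&$-0.095$&$-0.100$\\ \hline
$z_2$&$0.075$&$0.086$&$0.095$&$0.100$\\ \hline
\end{tabular}

\medskip Table 1. Approximate levels $(z_0,z_1,z_2)$ as the crowd grows.
\end{center}

The interval $[z_0,z_1]$, which generates the profit (\ref{profit}), shrinks as
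the crowd grows. It closes when the total impact is about $0.0027$, which is less
than three times the fee.

\section{Conclusion}

For an Ornstein--Uhlenbeck shock and a competitive crowd with a common fee, the
pairs-trading rule of \cite{SZ} keeps its form when everybody optimizes against
the resulting spread. The equilibrium spread is unique and continuous for every
known distribution of stop-loss limits with bounded support. The limits still
matter: they turn the crowd into an amplifier of shocks near the exit levels, and
they cap the amount of capital that the trade can employ.

Our arguments use the common fee, which allows the traders to be ordered by their
limits. They also use the assumption that the distribution of the limits is known.
The cases of unequal fees and of uncertain limits remain open. In view of
Example~\ref{ex}, it is also natural to ask which shocks with jumps allow
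self-fulfilling cascades.

\end{document}
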